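# Best-Case Results for Nearest Neighbor Voting

Claude

*Autonomous unpublished manuscript*

Abstract— **Some polyhedral concepts require exponentially many examples for the nearest-neighbor algorithm, even when a teacher places the examples in the best possible way. We ask whether this remains true when the learner takes a majority vote among its $k$ nearest neighbors, and find that it matters whether the convex pieces of the concept touch. Any union of $n$ disjoint convex polyhedra in $\mathbb R^d$, each defined by a bounded number of inequalities, can be taught exactly with a number of examples polynomial in $n$, $d$, and the bit length of the coefficients. With a single neighbor, such concepts can require $(n/d)^{d-1}$ examples. If the pieces may share boundary points, then $(n/d)^{d-2}$ examples can be necessary for every $k$. When a small error is allowed, about $dn^2$ examples suffice even if the pieces overlap.**

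Keywords— **machine learning, $k$-nearest-neighbor, helpful teacher, geometric concepts.**

## I. Introduction

Salzberg, Delcher, Heath, and Kasif [1] asked how few examples a teacher can supply if the nearest-neighbor (NN) algorithm is to learn a geometric concept exactly. They showed that a rectilinear polytope with $n$ faces in $d$ dimensions may need $(cn/d)^d$ examples, for a constant $c>0$. They regarded this as a weakness of NN that another algorithm might not share. The obvious candidate is the version of NN commonly used in practice, in which the $k$ nearest examples vote. Voting is normally a defense against noise, and there is no noise in the best-case model. It nevertheless makes an exponential difference.

As an illustration, consider a system that monitors $d$ sensors. It must raise an alarm when one of $n$ mutually exclusive rules applies, each of the form

$$a\le x_0\le b\quad\text{and}\quad a'\le x_i\le b'.$$

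An engineer knows the rules, but can program the system only by storing labelled examples. Each rule mentions two sensors. Even so, NN may need an example for every combination of the intervals used for the sensors $x_1,\dots,x_{d-1}$. We will show that a voting learner needs only polynomially many.

We consider three questions:

- Can voting remove the dimension from the exponent for a general class of geometric concepts?
- Which concepts remain hard however many neighbors vote?
- How much is saved if the learned concept need only be close to the target?

They are answered by Theorems 2 and 3, Theorem 4, and Theorem 1, respectively.

## II. The best-case model

Test points come from the domain $X=[-1,1]^d$. A *concept* is a closed set $C\subset\mathbb R^d$. A test point is positive if it lies in $C$ and negative otherwise.

The teacher knows $C$ and chooses an odd number $k$ and a finite list of labelled points of $\mathbb R^d$, the *examples*. The learner gives each test point the majority label of its $k$ nearest examples in Euclidean distance. It learns $C$ *exactly* if it labels every point of $X\setminus\partial C$ correctly, however ties in distance are broken.

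The teacher has two freedoms that should be noted. An example may be repeated, and every copy is counted. An example may also lie outside $X$, where it can carry either label. Our exact upper bound uses both freedoms, and our lower bounds hold in spite of them.

An *$r$-piece* is an intersection of at most $r$ closed halfspaces that has nonempty interior. We write the pieces of a concept as

$$K_j=\{x: h_{ji}(x)\ge0 \text{ for } i=1,\dots,r_j\},\qquad 1\le r_j\le r,$$

where the $h_{ji}$ are nonconstant affine functions whose zero sets, for fixed $j$, are distinct. A piece has *size* at most $B$ if all the coefficients are integers of absolute value at most $B$.

An affine function is *unit* if its gradient has length 1. We put $\bar h=h/|\nabla h|$ and define the enlarged piece

$$K_j(s)=\{x:\bar h_{ji}(x)\ge -s\text{ for all }i\}.$$

Constants hidden by $O(\cdot)$ depend only on $r$, and never on $d$.

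## III. Voting algorithms

Write $k=2m-1$. Let $A^+(x)$ and $A^-(x)$ be the distances from $x$ to the $m$th nearest positive and the $m$th nearest negative example, or $\infty$ if there is no such example. The following description of voting is essentially that of [4].

*Observation 1:* The vote at $x$ is positive under every tie-breaking if and only if $A^+(x)<A^-(x)$. In particular, this holds if some ball centered at $x$ contains at least $m$ positive examples and fewer than $m$ negative ones. The same is true with the labels exchanged.

To see this, list the examples by distance. The winning label is the first to occur $m$ times, and when $A^+=A^-$ the ties can be ordered so that either label does so first. Note that the teacher may use a different ball to certify each test point.

### A. Related results

For $k=1$ in the plane, Bishop [2] proved that $O(n^{2.5})$ examples suffice for any polygonal partition with $n$ vertices. For approximate learning in $d$ dimensions, [1] gives $O(dn^d/\epsilon^{d-1})$ examples for a partition with $n$ faces and error volume $\epsilon$.

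The number of examples needed by a voting learner has mainly been studied for Boolean functions. There the test points are the vertices of the cube, and the examples are distinct but may lie anywhere. Hajnal, Liu, and Turán [3] introduced this setting. They, and later Anthony [5], proved by counting that almost all Boolean functions are hard for every $k$.

The work closest to ours is that of DiCicco, Podolskii, and Reichman [4]. They gave a Boolean function for which voting is exponentially better than NN. They also showed that a superpolynomial lower bound for an explicit Boolean function, valid for all $k$, would be a breakthrough in circuit complexity. Their representations need only be correct on a finite set, whereas ours must be correct arbitrarily close to every face. This requirement is the main difficulty in our upper bound, and it is also what makes an explicit lower bound possible. We know of no earlier bound of either kind for exact learning of polyhedral concepts with unrestricted $k$.

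Several of our tools are borrowed. Representing a function as a mixture of halfspaces through the Radon transform follows Ito [6] and Kůrková, Kainen, and Kreinovich [7]. Sampling from such a mixture is Barron's method [8]. Solving the wave equation by plane waves is classical [9]. Obstructions to representing polyhedra exactly by a vote of halfspaces were studied by Brightwell, Kenyon, and Paugam-Moisy [10].

## IV. Learning geometric concepts

### A. Learning majorities of halfspaces

We begin by showing that a distant example behaves like a moving halfspace. Fix $R\ge3$. For a "time" $t\in[0,1]$, let $D(x,t)$ be the open ball with center $x$ and squared radius $|x|^2+R^2+2Rt$.

A *front* is a pair $(y,\tau)$, where $y(x)=u\cdot x-a$ is a unit affine function and $\tau\in[0,1]$ is called the *home time*. The *example of the front* is the point

$$p=\rho u,\qquad \rho=a+\sqrt{a^2+R^2+2R\tau}.$$

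*Observation 2:* The point $p$ lies in $D(x,t)$ if and only if $y(x)+(R/\rho)(t-\tau)>0$.

This follows on expanding $|x-p|^2$ and using $\rho^2=2a\rho+R^2+2R\tau$.

*Observation 3:* For odd $k$, the majority of $k$ halfspaces $\{y_i>0\}$ is computed, at all points off their boundaries, by $2k$ examples.

The teacher labels the example of $(y_i,0)$ positive and that of $(-y_i,0)$ negative. The ball $D(x,0)$ contains exactly one example from each pair, so these are the $k$ nearest.

As $R\to\infty$, the speed $R/\rho$ tends to 1. We therefore say that a front *covers* $x$ at time $t$ if $y(x)+t-\tau>0$. For a finite measure $\lambda$ on fronts, let $F_\lambda(x,t)$ be the measure of those that cover $x$ at time $t$. Call $\lambda$ *diffuse at time $t$* if, for each $x\in X$, the fronts with $y(x)+t-\tau=0$ have measure zero. The next two lemmas turn measures on fronts into training sets.

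*Lemma 1:* Let $\lambda$ be positive and diffuse at time $t$, and let $\mu_R$ be the corresponding measure on examples. As $R\to\infty$, we have $\mu_R(X)\to0$ and $\mu_R(D(x,t))\to F_\lambda(x,t)$ uniformly on $X$. This remains true if each front is replaced by one that depends on $R$ and converges to it.

*Proof:* Each example tends to infinity, so $\mu_R(X)\to0$. If $x_R\to x$ in $X$, then Observation 2 and dominated convergence give $\mu_R(D(x_R,t))\to F_\lambda(x,t)$. Likewise $F_\lambda(x_R,t)\to F_\lambda(x,t)$. Uniformity follows from the compactness of $X$. ■

*Lemma 2:* Let $\mu^+$ and $\mu^-$ be positive measures on $\mathbb R^d\setminus X$ of mass at most $W$, where $W\ge1$, and let $\theta^+,\theta^-$ be real numbers. Suppose that each point $x$ of a set $Y\subset X$ has a label $s(x)=\pm1$ and a time $t$ such that

$$s(x)\,\sigma\,\bigl(\mu^\sigma(D(x,t))-\theta^\sigma\bigr)\ge 1/8\qquad\text{for both }\sigma=\pm1 .$$

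Then, for some odd $k=O(dW^2)$, there are $2k$ examples outside $X$ that label all of $Y$ correctly.

*Proof:* Moving $\theta^\sigma$ to the nearest point of $[-1,W+1]$ preserves the hypothesis. Add mass $W+2-\theta^\sigma$ to $\mu^\sigma$ at the point $(2,0,\dots,0)$, which lies in all the balls $D(x,t)$ with $x\in X$. Then add mass at a point outside all these balls, so that each measure has total mass $2W+4$. After normalization, the ball chosen for $x$ has probability at least $1/2+\gamma$ under the measure of the correct label, and at most $1/2-\gamma$ under the other, where $\gamma=1/(16W+32)$.

Balls in $\mathbb R^d$ have VC dimension $d+1$ [11]. Hence a random sample whose size is at least a sufficiently large constant times $d/\gamma^2$ has, with positive probability, error less than $\gamma$ on every ball [12]. Take such a sample, of the same odd size $k$, from each measure, and apply Observation 1. ■

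### B. Learning similar concepts

Let $H(v)=1$ for $v>0$ and $H(v)=0$ for $v<0$. We let $H(0)$ stand for an arbitrary number in $[0,1]$, possibly different at each occurrence, so that $-H(v)=H(-v)-1$. Fix a smooth nondecreasing function $H_1$ that agrees with $H$ outside $(-1,1)$, and put $H_s(v)=H_1(v/s)$.

Suppose that $f$ is a constant plus a signed mixture of steps $H(y)$. To *install $f$ at time $\tau$*, we replace each negatively weighted step by the opposite step with positive weight, and give every step the home time $\tau$. The result is a positive measure on fronts with $F(x,\tau)=f(x)+\text{const}$.

A *ridge mixture* is a function $\int\Phi_\omega(u_\omega\cdot x)\,d\omega$, where $d\omega$ is a finite measure, the $u_\omega$ are unit vectors, and the $\Phi_\omega$ are smooth, with derivatives of each order bounded uniformly in $\omega$. Its *weight* and *steepness* are

$$\int\bigl(\|\Phi_\omega\|_\infty+\|\Phi_\omega'\|_1\bigr)\,d\omega\qquad\text{and}\qquad\int\|\Phi_\omega'\|_\infty\,d\omega .$$

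Since $\Phi(v)=\Phi(-\infty)+\int\Phi'(a)H(v-a)\,da$, a ridge mixture of finite weight can be installed. The resulting measure is diffuse at all times, its mass is at most the weight, and

$$|F(x,t)-F(x,\tau)|\le 2|t-\tau|\cdot\text{steepness}.\tag{1}$$

*Lemma 3:* Let $y_1,\dots,y_q$ be unit affine functions, with $q\le r+1$. Let $0<s\le1/2$ and $L=\log(6d/s)$. On $X'=[-2,2]^d$, the product $\prod_iH_s(y_i)$ equals a ridge mixture of weight $O(L^q)$ and steepness $O(L^q/s)$.

*Proof:* If a factor is constant on $X'$, replace its argument by the constant $1$ or $-1$. The other arguments satisfy $|y_i|\le4\sqrt d+1$ on $X'$. Append an argument equal to 1 if necessary, so that the number $N\le q+1$ of factors is odd. On $X'$ the product is now $G(y_1,\dots,y_N)$, where

$$G(v)=\prod_{i=1}^N b(v_i),\qquad b(v)=H_s(v)-H_s(v-6d).$$

The function $G$ is smooth and has compact support. Let $T_\omega(a)$ be its integral over the hyperplane $\omega\cdot v=a$. Radon's inversion formula in odd dimension [9] states that

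$$G(v)=c_N\int_{S^{N-1}}T_\omega^{(N-1)}(\omega\cdot v)\,d\omega ,$$

where $c_N$ depends only on $N$.

For almost every $\omega$, the function $T_\omega$ is the convolution of the $N$ functions $b(a/\omega_i)/|\omega_i|$. We have $\|b\|_1=6d$ and $\|b^{(e)}\|_1=O(s^{1-e})$ for $1\le e\le N+1$. Suppose that $|\omega_1|$ is the largest coordinate. To bound $T_\omega^{(N)}$, put one derivative on each factor $i\ge2$ with $|\omega_i|\ge s/(6d)$, and the remaining derivatives on the first factor. This gives

$$\|T_\omega^{(N-1)}\|_\infty\le\|T_\omega^{(N)}\|_1=O\Bigl(\prod_{i\ge2}\min\{1/|\omega_i|,\,6d/s\}\Bigr).$$

One more derivative on the first factor bounds $\|T_\omega^{(N)}\|_\infty\le\|T_\omega^{(N+1)}\|_1$ by $O(1/s)$ times the same product. The integral of the product, over the part of the sphere where $|\omega_1|$ is largest, is $O(L^{N-1})$. The other parts are symmetric.

Finally, $\sum_i\omega_iy_i(x)$ is affine in $x$, with gradient of length at most $\sqrt N$. Each integrand is therefore a ridge function of $x$, possibly constant. The substitution does not increase its total variation, and multiplies its largest slope by at most $\sqrt N$. ■

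*Theorem 1:* Let $C$ be any union of $n$ $r$-pieces, possibly overlapping, and let $0<\epsilon\le1/2$. For a suitable $k$,

$$O\bigl(dn^2\log^{2r}(nd/\epsilon)\bigr)$$

examples suffice to label correctly all but a fraction $\epsilon$ of the volume of $X$.

*Proof:* Put $s=\epsilon/(nr\sqrt d)$ and $f=\sum_j\prod_iH_s(\bar h_{ji}+s)$. Then $f\ge1$ on $C$, and $f=0$ outside $\bigcup_jK_j(2s)$. The remaining points lie in at most $nr$ slabs of width $2s$. Some coordinate of each unit normal has absolute value at least $1/\sqrt d$, so each slab occupies at most a fraction $s\sqrt d$ of $X$.

By Lemma 3, $f$ agrees on $X$ with a ridge mixture of weight $O(n\log^r(nd/\epsilon))$. Install $f-1/2$ at time 0 for the positive examples, and $1/2-f$ for the negative ones. Take $R$ large in Lemma 1, discard the mass that lies in $X$, and apply Lemma 2. ■

### C. Learning disjoint convex pieces

Exact learning needs more than a vote of halfspaces. Suppose that two disjoint squares each have a side on the same line, but lie on opposite sides of it. Crossing the line at a generic point changes a vote of halfspaces by a fixed amount, which would have to be positive for one square and negative for the other. We overcome this by certifying each piece at its own time.

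*Theorem 2:* Let $C$ be a union of $n$ pairwise disjoint $r$-pieces of size at most $B$ in $\mathbb R^d$. For a suitable $k$, the concept $C$ can be learned exactly from

$$O\bigl(d\,n^{18}\log^{6r+6}(2ndB)\bigr)$$

examples.

#### C.1 Neutralizing a hyperplane

A hyperplane that belongs to one piece may cut through another. The next lemma makes such a cut harmless. Let $\xi$ be an exponential random variable with mean 1. For real numbers $h_1,\dots,h_r,z$, write $h_I=\sum_{i\in I}h_i$ and define

$$\Gamma(h,z)=\sum_{\emptyset\ne I\subset\{1,\dots,r\}}(-1)^{|I|}\,\mathbb E\,H(\xi z-h_I)\;-\;2^{r+2}\sum_{i\ne i'}\mathbb E\,H(-\xi h_{i'}-h_i).$$

*Lemma 4:* The quantity $H(z)+\Gamma(h,z)$ is nonnegative if all $h_i>0$, and nonpositive if some $h_i<0$.

*Proof:* Let $U$ be $H(z)$ plus the first sum, and let $P\ge0$ be the second sum. The quantity in question is $U-2^{r+2}P$.

Suppose that all $h_i>0$. Then $P=0$. For $z>0$ we have $U=\prod_i(1-e^{-h_i/z})\ge0$, and for $z\le0$ we have $U=H(z)\ge0$.

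Suppose instead that $h_1<0$. If $h_i\le2|h_1|$ for some $i\ne1$, then $P\ge\Pr(\xi<1/2)>1/3$. Since $U\le2^r$, we are done.

Otherwise put $\beta=|h_1|/\min_{i\ne1}h_i<1/2$, with $\beta=0$ if $r=1$. Then $P\ge1-e^{-\beta}\ge\beta/2$. In $U$, regard $H(z)$ as the term for $I=\emptyset$, and pair each $I$ not containing 1 with $I\cup\{1\}$. The first pair is $H(z)-\mathbb E\,H(\xi z+|h_1|)\le0$. Every other pair vanishes if $z\le0$. If $z>0$, its absolute value is at most

$$e^{-(1-\beta)v}-e^{-v}\le\beta ve^{-v/2}\le\beta,\qquad\text{where }v=h_I/z.$$

Thus $U\le2^r\beta\le2^{r+2}P$. ■

When the $h_i$ and $z$ are affine functions of $x$, each expectation in $\Gamma$ is a mixture of steps of the form $\mathbb E\,H(\xi f-g)$. We call it the *fan* $(f,g)$.

#### C.2 The teacher's strategy

*Proof of Theorem 2:* We build a measure on fronts for each label $\sigma=\pm1$. Steps 1 and 2 make each piece correct at its own time, apart from interference by the fans of other pieces. Step 3 removes this interference, but uses negative weights. Step 4 makes the weights positive, and Step 5 cancels the side effect of doing so.

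*Choice of scales.* Put $Q=2ndB$. By Farkas' lemma, some nonnegative combination of the functions defining two disjoint pieces is identically $-1$. By Cramer's rule, the multipliers can be taken to be at most $(2r)!\,B^{2r}$. Hence we can choose $\delta$ with

$$Q^{-O(1)}\le\delta\le1/(2rdB^2)$$

so that the sets $K_j(4\delta)$ are pairwise disjoint. Define

$$\ell=\Lambda_2\log Q,\qquad \eta=e^{-\ell},\qquad \Delta=\frac{\delta}{\Lambda_1n^6\ell^{2r+2}},\qquad t_j=j\Delta\quad(0\le j\le n).$$

Here $\Lambda_1$ and then $\Lambda_2$ will be chosen large, depending only on $r$. The implied constants in the error estimates depend on neither. Since $\Delta$ decreases only polynomially in $\Lambda_2$, a large $\Lambda_2$ makes $\sqrt\eta/\Delta$ smaller than any prescribed power of $1/Q$. In particular, $\eta\le n\Delta\le\delta$.

We use the cutoff functions

$$\psi_j=\prod_iH_\delta(\bar h_{ji}+\delta),\qquad \chi_j^s=\prod_iH_s(\bar h_{ji}+3\delta)\quad(s=\eta\text{ or }\delta).$$

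The first is 1 on $K_j$ and 0 outside $K_j(2\delta)$. The second is 1 on $K_j(2\delta)$ and 0 outside $K_j(4\delta)$.

*Step 1: faces.* Give mass 1 to each front $(\sigma\bar h_{ji},t_j)$. At time $t_j$, up to additive constants, such a front contributes $\sigma H(h_{ji})$. A front belonging to another piece $K_l$ contributes $\sigma H(z)$, where

$$z=h_{li}+\sigma(j-l)\Delta\,|\nabla h_{li}|.\tag{2}$$

Let $Z_j$ be the list of these functions $z$.

*Step 2: fans.* For each $j$ and each $z\in Z_j$, install $\sigma\Gamma(h_j,z)$ at time $t_j$. Here $h_j=(h_{j1},\dots,h_{jr_j})$, and $r_j$ replaces $r$ in the definition of $\Gamma$. This uses $O(n^2)$ fans, each of mass $O(1)$.

Let $F_0(x,t)$ be the covering mass of Steps 1 and 2. Then

$$F_0(x,t_j)=\sigma V_j(x)+\kappa_j+\int H(y(x))\,d\nu_j(y).\tag{3}$$

Here $\kappa_j=O(n)$ is a constant, the measure $\nu_j$ describes the positions at time $t_j$ of the fans installed for other pieces, and

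$$V_j=\sum_iH(h_{ji})-r_j+\tfrac12+\sum_{z\in Z_j}\bigl(H(z)+\Gamma(h_j,z)\bigr).$$

By Lemma 4, whatever the functions $z$ may be,

$$V_j\ge\tfrac12\text{ in the interior of }K_j,\qquad V_j\le-\tfrac12\text{ outside }K_j.\tag{4}$$

The hyperplanes of a fan can all pass through one point at their home time, but at other times they are spread apart. We prove in Section IV-C.3 that, for large $\Lambda_2$ and every $x\in X$,

$$\nu_j\{y:y(x)=0\}=0,\qquad \nu_j\{y:|y(x)|\le\eta\}\le\tfrac18.\tag{5}$$

*Step 3: waves.* By Lemma 3, the function

$$e_j(x)=-\chi_j^\eta(x)\int H_\eta(y(x))\,d\nu_j(y)$$

agrees on $X'$ with a ridge mixture $\int\Phi_\omega(u_\omega\cdot x)\,d\omega$ of weight $O(n^2\ell^{r+1})$. Define

$$w_j(x,t)=\tfrac12\int\bigl[\Phi_\omega(u_\omega\cdot x+t-t_j)+\Phi_\omega(u_\omega\cdot x-t+t_j)\bigr]\,d\omega .$$

This is a smooth solution of the wave equation $\partial_t^2w_j=\nabla_x^2w_j$, with $\partial_tw_j=0$ at time $t_j$. Such a solution vanishes at $(x,t)$ whenever its values at time $t_j$ vanish on the ball of radius $|t-t_j|$ about $x$ [13, Sec. 2.4.3].

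If $x\in X\cap K_l(2\delta)$ with $l\ne j$, and $t=t_l$, then this ball lies in $X'\cap K_l(3\delta)$, where $e_j=0$. The sum $w=\sum_jw_j$ therefore satisfies

$$w(x,t_j)=-\int H_\eta(y(x))\,d\nu_j(y)\qquad\text{for }x\in X\cap K_j(2\delta).\tag{6}$$

Now use the identities

$$\Phi(v+t)=\Phi(-\infty)+\int\Phi'(a)H(v-a+t)\,da,$$
$$\Phi(v-t)=\Phi(+\infty)-\int\Phi'(a)H(a-v+t)\,da .$$

Absorbing the shifts $t_j$ into the offsets, we obtain $w=F_\lambda+\text{const}$ for a signed measure $\lambda$ on fronts with home time 0. Both $\sup|w|$ and the total variation of $\lambda$ are bounded by a number $W_1=O(n^3\ell^{r+1})$. For each $\omega$ the offsets have a density, so $|\lambda|$ and its translates are diffuse at all times.

*Step 4: combs.* Put $\varphi(v)=H_\delta(v+\delta)-H_\delta(v-\delta)$. This function takes values in $[0,1]$, equals 1 at 0, vanishes outside $[-2\delta,2\delta]$, and has slope $O(1/\delta)$.

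The *comb* of a front $(y,0)$ consists of the two fronts $(y-i\Delta,0)$ and $(-y+i\Delta,0)$, each with mass $\varphi(i\Delta)$, for every integer $i$. It has mass $O(\delta/\Delta)$, and it contains $(y,0)$ with mass 1. Let $\lambda^-$ be the negative part of $\lambda$. Adding to $\lambda$ the integral of the combs against $\lambda^-$ therefore gives a positive measure $\lambda'$, diffuse at all times, of mass $O(W_1\delta/\Delta)$.

Suppose that $y(x)$ is not a multiple of $\Delta$; for fixed $x$ this holds for $\lambda^-$-almost every $y$. At time $t_j$, exactly one front of the $i$th pair covers $x$, unless $|y(x)-i\Delta|<j\Delta$, in which case both do. There are exactly $2j$ such indices $i$. So the comb contributes

$$\sum_i\varphi(i\Delta)+2j\,\varphi(y(x))+O(n^2\Delta/\delta).$$

Put $S(x)=\int\varphi(y(x))\,d\lambda^-(y)$. For $0\le j\le n$ we obtain

$$F_{\lambda'}(x,t_j)=\text{const}+w(x,t_j)+2jS(x)+O(1/\Lambda_1),\tag{7}$$

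where the constant depends on neither $x$ nor $j$.

*Step 5: correction.* Choose $M=O(nW_1)$ so that

$$M\ge(\text{total mass of Steps 1 and 2})+(2n+1)W_1+\max_j|\kappa_j|+1,$$

and put

$$J=-\sum_j\chi_j^\delta\cdot(\kappa_j+2jS)-\sigma M\Bigl(1-\sum_j\psi_j\Bigr).$$

Apart from a constant, $J$ is a mixture of products of at most $r+1$ factors $H_\delta$, with total coefficient $O(n^2W_1)$. By Lemma 3, it agrees on $X$ with a ridge mixture of weight $O(n^5\ell^{2r+2})$ and steepness $O(n^5\ell^{2r+2}/\delta)$. Install it at time 0. By (1), its contribution changes by only $O(1/\Lambda_1)$ up to time $t_n$.

*Verification.* Let $F$ be the covering mass of Steps 1 and 2, $\lambda'$, and Step 5 together. Fix $\Lambda_1$ so that the two errors $O(1/\Lambda_1)$ total at most $1/8$. By (7), there is a constant $\theta^\sigma$ such that, for $x\in X$ and $0\le j\le n$,

$$\bigl|F(x,t_j)-\theta^\sigma-F_0(x,t_j)-w(x,t_j)-2jS(x)-J(x)\bigr|\le\tfrac18 .$$

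If $x\in K_j(2\delta)$, we use the time $t_j$. Here $J=-\kappa_j-2jS-\sigma M(1-\psi_j)$, so (3), (5), and (6) give

$$\bigl|\sigma(F(x,t_j)-\theta^\sigma)-V_j(x)+M(1-\psi_j(x))\bigr|\le\tfrac14 .$$

By (4), $\sigma(F-\theta^\sigma)$ is at least $1/4$ in the interior of $K_j$ and at most $-1/4$ outside $K_j$.

If $x$ lies in no $K_j(2\delta)$, we use the time 0. All the $\psi_j$ vanish at $x$, and at most one $\chi_j^\delta$ is nonzero. The choice of $M$ gives $\sigma(F(x,0)-\theta^\sigma)\le-1/4$. In both cases, the time used is the same for the two labels.

*Passing to examples.* Replace the fronts by their examples. By Observation 2, every front is reproduced exactly at its home time. At other times, the shift in (2) is multiplied by a factor $R/\rho$. Let $z_R$ be the resulting function, and build the fans of Step 2 from $z_R$ instead of $z$. Leave Steps 3–5 unchanged.

At time $t_j$, the examples of Step 1 and of the fans of $K_j$ then contribute exactly $\sigma V_j+\kappa_j$, with $z_R$ in place of $z$. Thus (4) still applies. All the other fronts are diffuse at time $t_j$, by (5) and by construction, and so Lemma 1 applies to them. At time 0 we used only the total mass of Steps 1 and 2, and Lemma 1 applies to the rest.

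For large $R$, therefore, the inequalities just verified hold with margin $1/8$, even after the mass in $X$ is discarded. The total mass is

$$W=O\bigl(W_1\delta/\Delta+n^5\ell^{2r+2}\bigr)=O(n^9\ell^{3r+3}).$$

Lemma 2 gives $O(dW^2)$ examples, as claimed. ■

#### C.3 The spreading of a fan

*Proof of (5):* Let $(f,g)$ be a fan of Step 2, and put $a=\nabla f$ and $v=\nabla g$. These are integer vectors of length $Q^{O(1)}$, and $a\ne0$. Fix $x\in X$ and write

$$y_\xi=\frac{\xi f(x)-g(x)}{|\xi a-v|},$$

ignoring the value of $\xi$, if any, at which the denominator vanishes. At a time $t_j$ other than their home time, the fronts of the fan take the values $\pm(y_\xi-s)$ at $x$, where $\Delta\le|s|\le1$. Consider the polynomial

$$\Pi(\xi)=(\xi f(x)-g(x))^2-s^2|\xi a-v|^2=(y_\xi^2-s^2)\,|\xi a-v|^2 .$$

Let $\|\Pi\|$ be the largest absolute value of its coefficients. We claim that $\|\Pi\|\ge\Delta^2Q^{-O(1)}$.

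If $a$ and $v$ are independent, choose a unit vector $(\alpha,\beta)$ with $\alpha f(x)=\beta g(x)$. The homogeneous form of $\Pi$ takes the value $-s^2|\alpha a-\beta v|^2$ there. The Gram determinant of $a$ and $v$ is a positive integer, so $|\alpha a-\beta v|\ge Q^{-O(1)}$, and the claim follows.

Otherwise $v=\gamma a$, where $\gamma$ is rational with denominator at most $B$ and $|\gamma|\le rB$. Then $\gamma f-g$ is a constant function, and $\Pi(\gamma)$ is its square. It suffices to show that $|\gamma f-g|\ge\Delta$. There are two kinds of fan.

- If $f$ and $g$ come from two inequalities of one piece, their zero sets are distinct. The constant is then a nonzero rational of absolute value at least $1/B$.
- If $(f,g)=(z,h_I)$, then by (2) the constant is $(\gamma h_{li}-h_I)\pm|v|s'$, where $\Delta\le s'\le\delta$. If the first term is nonzero, its absolute value is at least $1/B$, while $|v|s'\le1/(2B)$. If it is zero, then $\gamma\ne0$, because $h_I$ is positive inside its piece. Hence $v\ne0$ and $|v|s'\ge\Delta$.

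This proves the claim. In particular $\Pi$ is not identically zero, which gives the first part of (5).

For the second part, put $\zeta=\xi/(1+\xi)$, which has a bounded density on $[0,1]$. Then $\Pi(\xi)/(1+\xi)^2$ is a polynomial of degree at most 2 in $\zeta$, with norm comparable to $\|\Pi\|$. When $|y_\xi-s|\le\eta$, its absolute value is at most $\eta Q^{O(1)}$.

If this occurs on a set of $\zeta$ of length $p>0$, the set contains three points at mutual distance at least $p/3$. Lagrange interpolation then gives $\|\Pi\|\le\eta Q^{O(1)}/p^2$. Hence

$$\Pr\bigl(|y_\xi-s|\le\eta\bigr)\le Q^{O(1)}\sqrt\eta/\Delta .$$

The sum over $O(n^2)$ fans of mass $O(1)$ is at most $1/8$ when $\Lambda_2$ is large. ■

Repeated examples serve only to place the boundary exactly.

*Corollary 2.1:* For every $\epsilon>0$, the same number of pairwise distinct examples labels correctly all points of $X$ at distance at least $\epsilon$ from $\partial C$.

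*Proof:* On this compact set, $|A^+-A^-|$ is continuous and positive. Moving each example by at most $\gamma$ changes $A^+$ and $A^-$ by at most $\gamma$. A small enough perturbation therefore preserves all the labels. ■

## V. Concepts that remain hard

### A. Learning with one neighbor

We first show that the polynomial bound of Theorem 2 depends on voting. The concept consists of thin layers, as in the lower bound of [1], and has the form of the rules in the Introduction.

*Theorem 3:* Let $d\ge2$, $q\ge1$, and $n=q(d-1)$. Some union of $n$ pairwise disjoint axis-parallel 4-pieces, of size $O(qd^4)$, requires at least $q^{d-1}$ examples when $k=1$.

*Proof:* Put

$$b=\frac1{8q},\qquad w=\frac b{8d},\qquad e=\frac w{1600d^2},\qquad \epsilon=\frac e{3d}.$$

Write points as $(x_0,z)$ with $z\in\mathbb R^{d-1}$. The pieces are

$$K_{ia}=\{\,|x_0-3i\epsilon|\le\epsilon,\ \ |z_i-4ab|\le w\,\},\qquad 1\le i\le d-1,\quad 1\le a\le q .$$

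Suppose that their union is learned exactly. Fix $c=4b\alpha$, where $\alpha\in\{1,\dots,q\}^{d-1}$. We show that the open ball of radius $2b$ about $(0,c)$ contains an example. These $q^{d-1}$ balls are disjoint, so this suffices.

Let $f(z)$ be the distance from $(0,z)$ to the nearest example, and choose $z$ to minimize $f(z)+2|z-c|^2/w$. Since $f$ is 1-Lipschitz, $|z-c|\le w/2$. If $f(z)<b+e$ we are done, so suppose that $f(z)\ge b+e$.

The point $x^i=(3i\epsilon,z)$ is interior to $K_{i\alpha_i}$ and lies within $e$ of $(0,z)$. Let $p^i$ be an example nearest to it, and let $u^i$ be the unit vector from $x^i$ toward $p^i$. This example is positive, and it is a nearest example at every point of the segment from $x^i$ to $p^i$. The initial part of the segment, of length $b$, lies in $X$. It therefore lies in the concept and, being connected, in $K_{i\alpha_i}$. Thus

$$|u^i_i|\le2w/b=1/(4d),\qquad |u^i_0|\le\epsilon/b\le1/(4d).$$

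Let $\bar u^i$ be the $z$-part of $u^i$, and put $v=4(z-c)/w$. For any $\beta\in\mathbb R^{d-1}$ of length $s=\sqrt{ew}$,

$$f(z)-v\cdot\beta-\frac{2s^2}w\;\le\;f(z+\beta)\;\le\;f(z)+2e-\bar u^i\cdot\beta+\frac{s^2}{2b}.$$

The first inequality is the minimality of $z$. The second follows by measuring the distance to $p^i$, using $|x^i-p^i|\ge b$. Hence $(\bar u^i-v)\cdot\beta\le5e$ for all such $\beta$, and so

$$|\bar u^i-v|\le5\sqrt{e/w}=1/(8d).$$

It follows that $|u^1_i|\le|u^i_i|+1/(4d)\le1/(2d)$ for every $i\ge1$. All $d$ coordinates of the unit vector $u^1$ are then at most $1/(2d)$ in absolute value, which is impossible. ■

By Theorem 2, a voting learner needs only $O(dn^{18}\log^{30}(nd))$ examples for this concept. Taking $q=2$ gives $2d-2$ rules that need $2^{d-1}$ examples without voting and polynomially many with it.

### B. Pieces that touch

Disjointness cannot be weakened to disjointness of interiors, even if the pieces meet only within one flat of codimension 2. The proof is a geometric form of the familiar method of counting subfunctions.

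*Theorem 4:* Let $d\ge3$, $q\ge2$, and $n=q(d-2)$. Some union of $n$ 4-pieces with pairwise disjoint interiors, of size at most $2n+1$, requires at least $2q^{d-2}$ examples for every $k$.

*Proof:* Write points as $(y,z)$ with $y\in\mathbb R^2$ and $z\in\mathbb R^{d-2}$. The $n$ wedges

$$\{y:2ey_1\le y_2\le(2e+1)y_1\},\qquad e=1,\dots,n,$$

meet only at the origin. Name them $W_{ia}$, for $1\le i\le d-2$ and $1\le a\le q$. The pieces are

$$K_{ia}=\{\,y\in W_{ia},\ \ a-1\le qz_i\le a\,\}.$$

Each $\alpha\in\{1,\dots,q\}^{d-2}$ determines an open cell, given by $\alpha_i-1<qz_i<\alpha_i$ for all $i$. Over this cell, the cross-section of the concept is the cone $C_\alpha=\bigcup_iW_{i\alpha_i}$.

Suppose that the concept is learned exactly with $k=2m-1$. The affine functions $g_p(x)=|p|^2-2p\cdot x$ order the examples $p$ by their distance from $x$. Let $G^+(x)$ and $G^-(x)$ be the $m$th smallest values of $g_p(x)$ among the positive and the negative examples. Both exist, since the learner's output is not constant.

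Put two examples in the same *class* if their functions agree on the flat $y=0$. In each cell choose a point $z_\alpha$ such that distinct classes have distinct values at $(0,z_\alpha)$. This point is a limit of both interior and exterior points of the concept. By Observation 1 and continuity, $G^+=G^-$ there. Let $T$ be the one class that attains this value.

For small $y$, every other class stays strictly below or strictly above all of $T$ at $(y,z_\alpha)$. Apart from a common constant, $G^+(y,z_\alpha)$ is therefore the $a$th smallest of the linear forms $-2p\cdot(y,0)$ over the positive examples of $T$. Likewise $G^-(y,z_\alpha)$ is the $b$th smallest over the negative examples of $T$. The ranks $a$ and $b$ depend only on $\alpha$.

Let $E(T,a,b)$ be the set of $y$ for which the first of these two order statistics is less than the second. It is a cone, so exact learning gives

$$\operatorname{int}C_\alpha\subset E(T,a,b)\subset C_\alpha .$$

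For fixed $T$ and $a$, the sets $E(T,a,b)$ increase with $b$. But if $\alpha\ne\alpha'$, each of $C_\alpha$ and $C_{\alpha'}$ contains a wedge whose interior misses the other. Hence distinct cells give distinct pairs $(T,a)$.

The number of possible pairs $(T,a)$ is the number of positive examples. There are therefore at least $q^{d-2}$ positive examples. The same argument with the pairs $(T,b)$ gives as many negative ones. ■

*Corollary 4.1:* Let $1\le c<d$, $q\ge2$, and $n=q(d-c)\le2^c$. Some union of $n$ axis-parallel boxes with disjoint interiors requires at least $2q^{d-c}$ examples for every $k$.

*Proof:* Take $y\in\mathbb R^c$, and use $n$ distinct closed orthants in place of the wedges. The pieces meet $X$ in boxes, and the proof is unchanged. ■

## VI. Conclusion

Table I summarizes the bounds. Voting removes the dimension from the exponent whenever the concept is a union of disjoint pieces of bounded complexity. It does not do so in general when the pieces touch. In particular, exact learning of rectilinear concepts still requires a number of examples exponential in $d$, so this conclusion of [1] holds for every number of neighbors.

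TABLE I
Best-case bounds for nearest neighbor voting. The lower bounds assume that $n$ is a multiple of the denominator, and at least twice it.

| Concept | $k$ | Lower bound | Upper bound |
|---|---|---|---|
| $n$ disjoint 4-pieces | 1 | $\left(\frac n{d-1}\right)^{d-1}$ | – |
| $n$ disjoint $r$-pieces of size $B$ | chosen by teacher | – | $O(dn^{18}\log^{6r+6}(2ndB))$ |
| $n$ 4-pieces with disjoint interiors | any | $2\left(\frac n{d-2}\right)^{d-2}$ | – |
| $n\le2^c$ boxes with disjoint interiors | any | $2\left(\frac n{d-c}\right)^{d-c}$ | – |
| $n$ arbitrary $r$-pieces, error $\epsilon$ | chosen by teacher | – | $O(dn^2\log^{2r}(nd/\epsilon))$ |

We have not tried to optimize the exponent 18, and we do not know whether the dependence on $B$ is necessary. Our teacher also uses a large $k$, repeats examples, and places them outside the domain. It remains open whether a polynomial bound for exact learning holds when the examples must be distinct, or when they must be correctly labelled points of the domain.
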